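# Debiased Contrastive Learning without Class Probabilities or Extra Positives

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased contrastive learning approximates the loss that would be obtained with true negatives. For $N$ negatives and $M$ extra positives per anchor, Wang et al. (2023) bound the approximation error by $O(N^{-1/2}+M^{-1/2})$ plus the error in the estimated class probabilities. The last two terms persist however large the batch is. We construct a loss that removes both. It is computed in polynomial time from $N+1$ unlabeled positive pairs, and its error is of order $1/N$ plus the error of a supervised nearest neighbor classifier. This tends to zero for every nondegenerate class distribution whenever the Euclidean features used to find neighbors determine the class. It is $O(1/N)$ for bounded, separated classes. Given estimates of the class probabilities, our bound is never worse than the earlier one for fixed $M$, up to a constant. A lower bound shows that the nearest neighbor term is optimal. We also sharpen the bound for the original loss and derive a guarantee for downstream classification.

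## 1 Introduction

We show that the effect of false negatives on the contrastive objective can be removed using only the positive pairs in a batch. The correction needs no class probabilities and no second positive sample.

A negative drawn from the data distribution may share the latent class of its anchor (Saunshi et al., 2019). Chuang et al. (2020) subtract the expected contribution of such samples, which they estimate from extra positives and a constant class probability. Wang et al. (2023) let this probability depend on the anchor and estimate it with a language model. Their Proposition 1 bounds the distance from the resulting loss to the ideal one. For the bound to vanish, the estimated probabilities must become exact and the number of extra positives must grow. Paired image-text data offer one image per text and only rough probabilities.

Later theory improves other parts of the analysis. Whiteley (2026) proves that the uncorrected InfoNCE loss is within $O(1/N)$ of its own limit, which still includes false negatives. Li et al. (2026) obtain an $O(1/N)$ dependence for supervised contrastive learning. Hieu and Ledent (2026) estimate a risk free of false negatives under class imbalance, using labels.

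Another line of work detects false negatives with similarity thresholds (Huynh et al., 2022; Balmaseda et al., 2025), clustering (Chen et al., 2022), or the connected components of a nearest neighbor graph (Zheng et al., 2021). We are not aware of a proof that any of these methods converges to the ideal loss for general class distributions.

Our method belongs to this second line. We link each pair to its two nearest neighbors in each of the two views, and use a semidefinite program to decide softly which pairs share a class. The views are independent given the class, so the two neighbor graphs of a class together form an expander. Expansion limits the damage caused by each wrong link. We prove (i) an approximation bound that vanishes without accurate probabilities or extra positives, (ii) a matching lower bound, (iii) a sharper bound for the loss of Wang et al., and (iv) a generalization bound.

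Several ingredients have precedents. Conditional independence and expansion across two views underlie co-training (Blum and Mitchell, 1998; Balcan et al., 2004). Hermon et al. (2022, Proposition 1.2) show that a random matching turns a bounded-degree graph with components of size at least three into an expander. Our Lemma A.1 is an analogue for two superposed graphs with unbounded degrees. Our program is a weighted form of the correlation clustering relaxation of Swamy (2004). Makarychev et al. (2012, 2015) use expansion inside planted clusters to analyze semidefinite relaxations.

### Generalizable Insights about Machine Learning in the Context of Healthcare

In the latent class model, the pairing of images with reports already carries the information needed to correct for false negatives, even when classes are numerous and imbalanced. An estimate of how common a finding is can improve the correction, and it only needs to have the right order of magnitude.

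## 2 Methods

We first recall the model and the existing guarantee. We then define the new loss and state its upper and lower bounds.

### 2.1 Notation and Problem Setup

We use the model of Wang et al. (2023). Each $x\in\mathcal X$ has a latent class $c_x$ in a countable set $\mathcal C$. Class $c$ has probability $\rho(c)>0$ and distribution $\mathcal D_c$, and $\mathcal D=\sum_c\rho(c)\mathcal D_c$. Write $\rho_x=\rho(c_x)$, and assume that $\rho_{\max}=\max_c\rho(c)<1$. A positive pair $(x,x^+)\sim\mathcal D_{\rm sim}$ consists of two independent draws from $\mathcal D_c$, where $c\sim\rho$. True negatives for class $c$ follow $\mathcal E_c$, which is $\mathcal D$ conditioned on a class other than $c$.

The similarity $s$ satisfies $|s|\le\gamma^2$, where $\gamma>0$. Put $z_\pm=e^{\pm\gamma^2}$ and $R=z_+/z_-$. For a weight $Q>0$, the ideal loss is

$$
\overline{\mathcal L}=\mathbb E\,\ell\big(s(x,x^+),\theta(x)\big),\qquad
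\ell(a,t)=\log(1+Qte^{-a}),\qquad
\theta(x)=\mathbb E_{x^-\sim\mathcal E_{c_x}}e^{s(x,x^-)}.
$$

Wang et al. take $Q=N$. Our upper bounds hold for every $Q$. For $t\ge z_-$,

$$
|\partial_a\ell|\le1,\qquad 0\le\partial_t\ell\le 1/z_-,\qquad |\partial_t^2\ell|\le 1/z_-^2. \tag{1}
$$

All functions are measurable, and $C$ denotes an absolute constant that may change from line to line.

### 2.2 Debiased Contrastive Learning

Let $\eta:\mathcal X\to[0,1)$ be an estimate of $\rho_x$. Let $\bar u$ be the average of $e^{s(x,\cdot)}$ over $N$ fresh draws from $\mathcal D$, and let $\bar v$ be its average over $M$ fresh draws from $\mathcal D_{c_x}$. The sample-specific debiased loss is

$$
\mathcal L=\mathbb E\,\ell\big(s(x,x^+),\max\{g_0,z_-\}\big),\qquad g_0=\frac{\bar u-\eta(x)\bar v}{1-\eta(x)}.
$$

For $\gamma=1$, Proposition 1 of Wang et al. (2023) gives $|\mathcal L-\overline{\mathcal L}|\le3e^2\sqrt{\pi/2}\,B_{N,M}(\eta)$, where

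$$
B_{N,M}(\eta)=\frac1{\sqrt N}\,\mathbb E\frac1{1-\rho_x}+\frac1{\sqrt M}\,\mathbb E\frac{\rho_x}{1-\rho_x}+\mathbb E\left|\frac1{1-\eta(x)}-\frac1{1-\rho_x}\right|. \tag{2}
$$

For fixed $M$, the actual error can persist even when $\eta(x)=\rho_x$. Take $\rho_{\max}\le1/2$, $Q=N$, and the dot product of a scalar encoder that is uniform on $\{\pm\gamma\}$ in every class. As $N\to\infty$, $g_0$ tends to $g_\infty=(\theta-\rho_x\bar v)/(1-\rho_x)\ge z_-$. This limit has mean $\theta$ and is not constant. Hence $\mathcal L-\overline{\mathcal L}\to\mathbb E\log(g_\infty/\theta)<0$.

### 2.3 Neighbor Graph Estimate of False Negatives

Draw a batch of $n=N+1\ge3$ independent positive pairs $(x_i,x_i^+)$, with unobserved classes $c_i$. The negatives of $x_i$ are the $N$ points $x_j^+$ with $j\ne i$.

Fix any dissimilarity $d$ on $\mathcal X$, independently of the batch. It may compare raw inputs, pretrained features, or outputs of the encoder being evaluated. Let $\Gamma(i)$ be the list of four indices, possibly repeated, formed by

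- the two nearest neighbors of $x_i$ among $\{x_j\}_{j\ne i}$, and
- the two nearest neighbors of $x_i^+$ among $\{x_j^+\}_{j\ne i}$.

Ties are broken by independent uniform tags attached to the $2n$ points.

The connected components of this graph are unreliable, since one wrong link merges two classes. We instead set $\kappa=10^6$ and solve

$$
\min_Y\ \sum_{i,j}Y_{ij}+8\kappa N\sum_i\eta(x_i)\sum_{j\in\Gamma(i)}(1-Y_{ij})
\quad\text{subject to}\quad Y\succeq0,\quad Y_{ii}=1,\quad Y_{ij}\ge0. \tag{3}
$$

The first sum penalizes grouping pairs together, and the second penalizes separating neighbors. Let $\widehat Y$ be a feasible matrix whose objective value is within $n$ of the minimum. Such a matrix can be found in polynomial time, and its entries lie in $[0,1]$. Define

$$
g_i=\frac{\sum_j(1-\widehat Y_{ij})e^{s(x_i,x_j^+)}}{\sum_j(1-\widehat Y_{ij})},\qquad
\widehat{\mathcal L}_G=\frac1n\sum_i\ell\big(s(x_i,x_i^+),g_i\big),\qquad
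\mathcal L_G=\mathbb E\widehat{\mathcal L}_G, \tag{4}
$$

with $g_i=1$ if the denominator is zero. For the analysis, let $W_i$ be the indicator that some $j\in\Gamma(i)$ has $c_j\ne c_i$.

**Theorem 1.** *For all $s$, $d$, $\eta$ and $N\ge2$,*

$$
|\mathcal L_G-\overline{\mathcal L}|\le\frac{CR}{1-\rho_{\max}}\,A_N(\eta),
$$

*where*

$$
A_N(\eta)=\frac1N+\mathbb E[\eta(x_1)W_1]+\mathbb E\big(\rho_x-2\eta(x)\big)_+ .
$$

Appendix A.1 contains the proof.

The function $\eta$ now acts as a rough upper estimate of the class probability. Underestimating by a factor of up to two incurs no penalty. Overestimating costs something only at pairs that have a wrong neighbor.

To make this explicit, let $\mathrm{err}_h$ be the error probability of the 1-nearest neighbor classifier under $d$, trained on $h$ labeled draws from $\mathcal D$.

**Corollary 2.** *Let $h=\lceil N/2\rceil$.*

1. *For every $\eta$, $d$ and $M\ge1$, we have $A_N(\eta)/(1-\rho_{\max})\le8\sqrt M\,B_{N,M}(\eta)$.*
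2. *If $\rho_x/2\le\eta(x)\le\bar\eta$ for all $x$, then $A_N(\eta)\le1/N+8\bar\eta\,\mathrm{err}_h$. In particular, the choice $\eta\equiv1/2$ uses no knowledge of $\rho$ and gives*
$$
|\mathcal L_G-\overline{\mathcal L}|\le\frac{CR}{1-\rho_{\max}}\left(\frac1N+\mathrm{err}_h\right).
$$
3. *If $d(x,x')=\|\phi(x)-\phi(x')\|_2$ and $c_x$ is a function of $\phi(x)\in\mathbb R^D$, then $\mathrm{err}_h\to0$ as $N\to\infty$.*
4. *Suppose that $\mathcal X$ has a partition into $J$ cells such that $d(x,x')<d(x,x'')$ whenever $x,x'$ share a cell and $c_{x''}\ne c_x$. Then $\mathrm{err}_h\le2J/N$.*

Appendix A.2 contains the proof.

By part 1, Theorem 1 is at least as strong as (2) for fixed $M$, up to a constant, even if $d$ is uninformative. The experiments of Wang et al. use $M=1$. Part 3 applies to every model on $\mathcal X\subseteq\mathbb R^D$, with $\phi$ the identity. Part 4 applies when the features are bounded and distinct classes are separated by a fixed positive distance.

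In Appendix A.5, we extend Theorem 1 to encoders learned by minimizing $\widehat{\mathcal L}_G$.

### 2.4 Lower Bounds

The next result applies to arbitrary losses, including those that use extra positives. Put $c_\gamma=\log\big(2/(1+e^{-\gamma^2})\big)>0$.

**Proposition 3.** *Let $N\ge2$, $M\ge0$ and $Q\ge1$, and let $1/r\ge2$ be an integer. There are a set $\mathcal X\subset\mathbb R$, with the Euclidean distance $d$, and a dot-product similarity $s$ for which the following holds. Let $T$ be any bounded statistic of the batch and of $M$ extra positives per anchor.*

1. *Let $\eta\equiv r$ and $t\in[1/N,r]$. Some model has $\rho_{\max}\le r$, $A_N(\eta)\le6t$, and $|\mathbb ET-\overline{\mathcal L}|\ge c_\gamma t/5$.*
2. *Let $\eta\equiv r/2$. Some model has $\rho_{\max}\le r$ and $|\mathbb ET-\overline{\mathcal L}|\ge c_\gamma r/5$, although either $A_N(\eta)\le2/N$ or $\eta(x)=\rho_x$ for all $x$.*

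Appendix A.3 contains the proof.

By part 1, the nearest neighbor term is optimal at every scale above $1/N$, up to a factor depending only on $\gamma$. The last term of $A_N$ is also needed: without it, the choice $\eta\equiv0$ would give an error of $O(1/N)$, contradicting part 2.

Part 2 also shows that no loss has error $O(\min\{A_N,B_{N,M}\})$ uniformly in $N$ and $M$. Some dependence on $M$ in the comparison of Corollary 2 is therefore unavoidable.

### 2.5 A Sharper Bound for the Original Loss

When $\eta$ is accurate and many positives are available, one may prefer the original loss $\mathcal L$. Its bound can also be improved, in the dot-product setting used in the proof of Wang et al.

**Proposition 4.** *Let $s(x,x')=f(x)^\top f(x')$ with $\|f\|_2\le\gamma$, and suppose that $\rho_{\max}\le1/2$. For all $N,M\ge1$,*

$$
|\mathcal L-\overline{\mathcal L}|\le C_\gamma\left(\frac1N+\frac{\rho_{\max}^{3/2}}{\sqrt N}+\frac{\rho_{\max}^2}{\sqrt M}\right)+R\,\mathbb E\left|\frac1{1-\eta(x)}-\frac1{1-\rho_x}\right|,
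$$

*where $C_\gamma$ depends only on $\gamma$.*

Appendix A.4 contains the proof. Since $\rho_{\max}^2\le\mathbb E\rho_x$, this bound is never of larger order than (2). For $K$ equally likely classes, it replaces $N^{-1/2}+K^{-1}M^{-1/2}$ by $N^{-1}+K^{-3/2}N^{-1/2}+K^{-2}M^{-1/2}$.

## 3 Discussion

The original loss treats each anchor separately, so it needs outside information about the mass and the distribution of that anchor's class. The new loss also uses the partner of every negative, which is already present in a batch of pairs. Two distant texts become linked when their images are close, and vice versa. These links connect a class even when it occupies many separate regions in each view. As a result, the method needs neither the number of classes nor a lower bound on their probabilities.

### Limitations

The constants are large and have not been optimized. The factor $R=e^{2\gamma^2}$, which appears as $e^2$ in the earlier bound, is large at low temperatures. Solving (3) costs much more than the original correction. We have run no experiments and make no claim about practical batch sizes.

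The expansion argument relies on the conditional independence in $\mathcal D_{\rm sim}$. This can fail when both views share details specific to one patient. The nearest neighbor error can also decay slowly when $d$ is poorly chosen. Finally, we do not claim that the $1/N$ term is optimal.

## 4 Conclusion

A batch of positive pairs suffices to approximate the contrastive loss with true negatives. The error is of order $1/N$ plus a nearest neighbor term, and no loss can improve the order of that term. Accurate class probabilities and extra positives are not needed for convergence.

## Appendix A. Theoretical Results

### A.1 Proof for Theorem 1

We first prove expansion inside each class. We then show that $\widehat Y$ is close to the matrix $Y^*_{ij}=\mathbf 1\{c_i=c_j\}$, and finally compare the losses. Edges are counted with multiplicity, and $\mathrm{cut}(S)$ is the number of edges with exactly one end in $S$.

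**Lemma A.1.** *Let $H_1,H_2$ be independent random multigraphs on $m\ge3$ vertices, all of whose components have at least three vertices. Suppose that the law of $H_2$ is invariant under vertex permutations. There is an absolute constant $C_0\ge2$ such that, with probability at least $1-C_0/m$, their union satisfies*

$$
\mathrm{cut}(S)\ge|S|/100\qquad\text{whenever }|S|\le m/2. \tag{5}
$$

*Proof.* Fix $1\le k\le m/2$, and put $p=k/m$ and $t=2m/k\ge4$. Call a $k$-set *loose* in a graph if at most $k/100$ edges leave it. We count the loose sets of a fixed graph whose components have at least three vertices. There are none for $k\le2$.

Choose a spanning tree in each component. A set $S$ is determined by two lists: the tree edges leaving $S$, oriented away from $S$, and the components contained in $S$. Indeed, the first list determines membership throughout every tree that it meets. Every other tree lies entirely inside or entirely outside $S$.

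For a loose set, the first list contains at most $k/100$ out of at most $2m$ oriented edges. Let $u_k$ be the number of such lists. Then $u_k=1$ for $k<100$. In general, the bound $\sum_{j\le b}\binom aj\le(ea/b)^b$ and the inequality $100e\le4^5$ give

$$
u_k\le(100et)^{k/100}\le t^{6k/100}.
$$

The second list contains at most $k/3$ out of at most $m/3$ components. Select each component independently with probability $p\le1/2$. Every such list then has probability at least

$$
\Big(\frac p{1-p}\Big)^{k/3}(1-p)^{m/3}=e^{-m\,\mathrm{Ent}(p)/3},
$$

where $\mathrm{Ent}(p)=-p\log p-(1-p)\log(1-p)$. Hence there are at most $u_ke^{m\,\mathrm{Ent}(p)/3}$ loose $k$-sets.

We use the standard estimate $\binom mk\ge e^{m\,\mathrm{Ent}(p)}/\sqrt{8k}$ (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7). By concavity, $-(1-p)\log(1-p)\ge p\log2$ on $[0,1/2]$, so $m\,\mathrm{Ent}(p)\ge k\log t$. By independence and permutation invariance, the expected number of $k$-sets that are loose in both graphs is at most

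$$
\frac{u_k^2\,e^{2m\,\mathrm{Ent}(p)/3}}{\binom mk}\le\sqrt{8k}\,u_k^2\,t^{-k/3}\le\sqrt{8k}\,t^{-a_k},
$$

where $a_k=k/3$ for $3\le k<100$ and $a_k=k/5$ for $k\ge100$. In both cases $a_k\ge\max\{1,k/5\}$, so

$$
t^{-a_k}\le t^{-1}4^{1-a_k}\le\frac{2k}m\,4^{-k/5}.
$$

A set violating (5) is loose in both graphs. Summing over $k$ proves the lemma with $C_0=\sum_{k\ge3}2k\sqrt{8k}\,4^{-k/5}$. ∎

**Lemma A.2.** *Suppose that each of $m$ vertices sends four edges to other vertices, and that the resulting undirected multigraph $H$ satisfies (5). Then every $Y\succeq0$ with unit diagonal satisfies*

$$
\sum_{i,j}(1-Y_{ij})\le\kappa m\sum_{\{i,j\}\in H}(1-Y_{ij}).
$$

*Proof.* Let $\mathrm{vol}(S)$ be the sum of the degrees in $S$. At most $4|S|$ edges lie inside $S$. For $|S|\le m/2$, this gives

$$
\mathrm{vol}(S)\le8|S|+\mathrm{cut}(S)\le801\,\mathrm{cut}(S).
$$

The conductance $\Phi=\min_S\mathrm{cut}(S)/\min\{\mathrm{vol}(S),\mathrm{vol}(S^c)\}$, taken over nontrivial cuts, is therefore at least $1/801$. Cheeger's inequality (Chung, 1997, Chapter 2) states that, for real $y_i$,

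$$
\sum_{\{i,j\}\in H}(y_i-y_j)^2\ge\frac{\Phi^2}2\min_a\sum_i\deg(i)(y_i-a)^2 .
$$

Every degree is at least four, so the right side is at least $(\Phi^2/m)\sum_{i,j}(y_i-y_j)^2$.

Now write $Y$ as the Gram matrix of unit vectors $y_i$, so that $1-Y_{ij}=\|y_i-y_j\|^2/2$. Apply the inequality to each coordinate and use $801^2\le\kappa$. ∎

**Lemma A.3.** $\ \mathbb E\sum_{i,j}|\widehat Y_{ij}-Y^*_{ij}|\le C\,nN\,A_N(\eta)$.

*Proof.* Condition on the labels $c_1,\dots,c_n$. For a class with $m\ge3$ pairs, form the two neighbor graphs of Section 2.3 with the search restricted to that class. Let $\Gamma^*(i)$ denote the resulting lists.

In each graph, every vertex has two distinct neighbors, so every component has at least three vertices. One graph depends only on the anchors and their tags, and the other only on the positives and their tags. The graphs are thus independent and permutation invariant, and Lemma A.1 applies.

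Call a class *bad* if $m\le2$ or (5) fails. Let $\Xi$ be the sum of $m^2$ over bad classes. A class of size $m$ is bad with probability at most $C_0/m$, so $\mathbb E\Xi\le C_0n$.

Let $m_i$ be the number of pairs in the class of $i$. Put

$$
b_i=4N\eta(x_i),\qquad D_i=\sum_{j\in\Gamma(i)}(1-\widehat Y_{ij}),
$$

$$
F_+=\sum_{c_i\ne c_j}\widehat Y_{ij},\qquad F_-=\sum_{c_i=c_j}(1-\widehat Y_{ij}).
$$

We must bound $F_++F_-$. The matrix $Y^*$ is feasible for (3), and $\sum_{j\in\Gamma(i)}(1-Y^*_{ij})\le4W_i$. Comparing objective values gives

$$
F_+-F_-+2\kappa\sum_ib_iD_i\le8\kappa\sum_ib_iW_i+n. \tag{6}
$$

For $i$ in a class that is not bad, let $D_i^*=\sum_{j\in\Gamma^*(i)}(1-\widehat Y_{ij})\le4$. If $W_i=0$, then $\Gamma^*(i)=\Gamma(i)$. Hence $D_i^*\le D_i+4W_i$, and

$$
m_iD_i^*\le b_i(D_i+4W_i)+4(m_i-b_i)_+ .
$$

Applying Lemma A.2 to each such class yields

$$
F_-\le\Xi+\kappa\sum_ib_iD_i+4\kappa\sum_ib_iW_i+4\kappa\sum_i(m_i-b_i)_+. \tag{7}
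$$

Add twice (7) to (6). The terms containing $D_i$ cancel, leaving

$$
F_++F_-\le16\kappa\sum_ib_iW_i+8\kappa\sum_i(m_i-b_i)_++2\Xi+n. \tag{8}
$$

We now drop the conditioning on the labels. Given $x_i$, the count $m_i-1$ is binomial with mean $\mu=N\rho_{x_i}$ and variance at most $\mu$. Since $(y-2\mu)_+\le(y-\mu)^2/(4\mu)$ for all $y$,

$$
\mathbb E\big[(m_i-b_i)_+\mid x_i\big]\le1+\tfrac14+2N\big(\rho_{x_i}-2\eta(x_i)\big)_+ .
$$

Taking expectations in (8) completes the proof. ∎

Let $g_i^*$ and $\widehat{\mathcal L}^*$ be defined by (4) with $Y^*$ in place of $\widehat Y$. Let $K_i=n-m_i$ be the number of true negatives of $x_i$, and put $K_0=N(1-\rho_{\max})/2$. Given $x_i$, the count $K_i$ is binomial with parameters $N$ and $1-\rho_{x_i}$. Chebyshev's inequality gives

$$
\mathbb P(K_i<K_0)\le2/K_0. \tag{9}
$$

**Lemma A.4.** *There is a random variable $V$, not depending on $s$, such that $|\widehat{\mathcal L}_G-\widehat{\mathcal L}^*|\le V$ for all $s$ with $|s|\le\gamma^2$, and $\mathbb EV\le CR\,A_N(\eta)/(1-\rho_{\max})$.*

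*Proof.* Write $Z_{ij}=e^{s(x_i,x_j^+)}$. We have $\sum_j(1-\widehat Y_{ij})(Z_{ij}-g_i)=0$, including when all the weights vanish. Therefore

$$
K_i(g_i^*-g_i)=\sum_j(\widehat Y_{ij}-Y^*_{ij})(Z_{ij}-g_i).
$$

The numbers $Z_{ij}$, $g_i$ and $g_i^*$ all lie in $[z_-,z_+]$. Use this identity when $K_i\ge K_0$, and use $|g_i^*-g_i|\le z_+$ otherwise. By (1), we may take

$$
V=\frac R{nK_0}\sum_{i,j}|\widehat Y_{ij}-Y^*_{ij}|+\frac Rn\sum_i\mathbf 1\{K_i<K_0\}.
$$

Lemma A.3 and (9) bound its expectation. ∎

*Proof of Theorem 1.* By Lemma A.4, it remains to bound the bias of $\widehat{\mathcal L}^*$. Condition on $(x_1,x_1^+)$ and on the set $\{j:c_j\ne c_1\}$.

If $K_1\ge1$, then $g_1^*$ averages $K_1$ independent variables in $[z_-,z_+]$ with mean $\theta=\theta(x_1)$. Its variance is at most $z_+\theta/K_1$. Put $a=s(x_1,x_1^+)$, $b=e^a/Q$ and $\tau=(b+g_1^*)/(b+\theta)$. Then $\mathbb E\tau=1$ and $\ell(a,\theta)-\ell(a,g_1^*)=-\log\tau$. Moreover,

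$$
0\le\mathbb E[-\log\tau]\le\mathbb E\Big[\frac1\tau-1\Big]=\mathbb E\frac{(1-\tau)^2}\tau\le\frac{\mathrm{Var}(g_1^*)}{\theta z_-}\le\frac R{K_1}.
$$

If $K_1=0$, the absolute error is at most $R$ by (1). In either case the conditional bias is at most $2R/(K_1+1)$ in absolute value. For the binomial count $K_1$, we have $\mathbb E[1/(K_1+1)]\le1/(n(1-\rho_{\max}))$. Hence

$$
|\mathbb E\widehat{\mathcal L}^*-\overline{\mathcal L}|\le\frac{2R}{n(1-\rho_{\max})}.\qquad∎
$$

This proof uses only the independence of the two views given the class. Texts and images may therefore have different class-conditional laws and different dissimilarities, with $\mathcal E_c$ defined in the view of $x^+$.

### A.2 Proof for Corollary 2

*Part 1.* We have $A_N(\eta)\le1/N+\mathbb E[\eta(x)+\rho_x]$. Also, $1/(1-\rho_{\max})\le2\,\mathbb E[1/(1-\rho_x)]$, as one sees by treating $\rho_{\max}\le1/2$ and $\rho_{\max}>1/2$ separately. This handles the $1/N$ term.

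If $\rho_{\max}\le1/2$, then

$$
\frac{\mathbb E[\eta+\rho_x]}{1-\rho_{\max}}\le4\,\mathbb E\rho_x+2\,\mathbb E|\eta-\rho_x|\le4\,\mathbb E\frac{\rho_x}{1-\rho_x}+2\,\mathbb E\left|\frac1{1-\eta}-\frac1{1-\rho_x}\right|.
$$

Otherwise the left side is at most $2/(1-\rho_{\max})\le8\rho_{\max}^2/(1-\rho_{\max})\le8\,\mathbb E[\rho_x/(1-\rho_x)]$.

*Part 2.* Select $h$ of the other $N$ anchors uniformly at random. The closest selected anchor to $x_1$ is its first neighbor with probability $h/N\ge1/2$. It is its second neighbor with probability $h(N-h)/(N(N-1))\ge1/4$. Hence the probability that one of these two neighbors has the wrong class is at most $4\,\mathrm{err}_h$. The same holds for the positives, so $\mathbb EW_1\le8\,\mathrm{err}_h$. The last term of $A_N$ is zero.

*Part 3.* Let $Z$ have any law on $\mathbb R^D$, and let $Z'$ be its nearest neighbor among $h$ independent copies. Then $\mathbb E|F(Z)-F(Z')|\to0$ for every integrable $F$ (Devroye et al., 1996, Lemma 5.4). Apply this to the indicators of the classes in a finite set $\mathcal C_0$. We get $\limsup_h\mathrm{err}_h\le\mathbb P(c_x\notin\mathcal C_0)$, which can be made arbitrarily small.

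*Part 4.* The classifier is correct whenever the cell of the query contains a training point. If the cells have masses $p_1,\dots,p_J$, then $\mathrm{err}_h\le\sum_jp_j(1-p_j)^h\le J/h$. ∎

### A.3 Proof for Proposition 3

Let $\mathcal X$ be the union of the blocks $[3k,3k+1)$ for $k=1,\dots,1/r$, and let $\mathcal D$ be uniform. The encoder sends block $k$ to $\gamma$ times the $k$th basis vector. Thus $s=\gamma^2$ within a block and $s=0$ across blocks.

In the model $P_0$, the classes are the blocks. Here $W_1=1$ exactly when at most one other pair falls in the block of $x_1$. The identity

$$
nr\,\mathbb P(\mathrm{Bin}(N,r)=j)=(j+1)\,\mathbb P(\mathrm{Bin}(n,r)=j+1)
$$

then gives $r\,\mathbb E_0W_1\le2/N$.

For the alternatives, split $[0,1)$ into intervals $I_1,I_2$ of lengths $p_1=1-\delta$ and $p_2=\delta$, where $0<\delta\le1/2$. For an integer $\lambda\ge1$, the model $P_\lambda$ assigns the point $3k+y$ to class $(k,l)$ when the fractional part $\{\lambda y\}$ lies in $I_l$. This class has probability $rp_l$.

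*The expectations converge.* Under $P_\lambda$, a group of $G=M+2$ points from one class has density

$$
\sum_{l=1}^2p_l^{1-G}\prod_{a=1}^G\mathbf 1\big\{\{\lambda y_a\}\in I_l\big\}
$$

with respect to its law under $P_0$. The density of the whole sample therefore has the form $\Psi(\lambda y)$, where $\Psi$ is bounded, has period one in each coordinate, and has mean one.

For any bounded periodic $\Psi$ and any integrable $F$ on the unit cube,

$$
\int F(y)\Psi(\lambda y)\,dy\ \longrightarrow\ \int F\int\Psi\qquad(\lambda\to\infty). \tag{10}
$$

This is Fejér's lemma. It follows from Riemann sums for continuous $F$, and then from density in $L^1$. Applying it for each choice of blocks gives $\mathbb E_\lambda T\to\mathbb E_0T$.

*The neighbor error stays small.* Suppose that $W_1=1$ under $P_\lambda$. Then either a neighbor lies in another block, or one of five points lies in a class with $l=2$. These points are $x_1$, its two neighbors, and the two neighbors of $x_1^+$.

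The first event has probability $\mathbb E_0W_1$. The joint law of the anchors does not depend on $\lambda$, and neither does that of the positives. Each of the five points thus has a density that does not depend on $\lambda$. By (10),

$$
\limsup_\lambda\mathbb E_\lambda W_1\le\mathbb E_0W_1+5\delta.
$$

*The ideal losses differ.* If a fraction $q$ of an anchor's true negatives lies in its own block, its ideal loss is

$$
\varphi(q)=\log\big(1+Qe^{-\gamma^2}(1-q)+Qq\big).
$$

Concavity and $Q\ge1$ give $\varphi(q)-\varphi(0)\ge q(\varphi(1)-\varphi(0))\ge c_\gamma q$. Under $P_0$ we have $q=0$. Under $P_\lambda$, class $(k,l)$ has $q=r(1-p_l)/(1-rp_l)\ge r(1-p_l)$. Hence

$$
\overline{\mathcal L}_\lambda-\overline{\mathcal L}_0\ge2c_\gamma r\delta(1-\delta)\ge c_\gamma r\delta.
$$

For large $\lambda$, the error of $T$ is therefore at least $2c_\gamma r\delta/5$ under $P_0$ or under $P_\lambda$.

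For part 1, take $\delta=t/(2r)$. For large $\lambda$, both models have $A_N(\eta)\le3/N+3t\le6t$. For part 2, take $\delta=1/2$. Then $A_N(\eta)\le2/N$ under $P_0$, and $\eta$ is exact under $P_\lambda$. ∎

### A.4 Proof for Proposition 4

Write $r=\rho_{\max}$, and let $\lesssim$ hide factors depending only on $\gamma$. We have $g_0=\bar v+(\bar u-\bar v)/(1-\eta(x))$ and $|\bar u-\bar v|\le z_+$. By (1), replacing $\eta(x)$ with $\rho_x$ costs at most the last term in the proposition. We may thus assume that $\eta(x)=\rho_x$.

Given $(x,x^+)$, the variable $g_0$ has mean $\theta(x)$. Call its variance $\sigma^2$, and define

$$
\Delta=\theta(x)-z_-,\qquad \psi(x)=\mathbb E_{u\sim\mathcal D}\big[e^{s(x,u)}-z_-\big],\qquad \nu^2=\frac rN+\frac{r^2}M.
$$

Then $\psi\le\Delta+rz_+$ and $\mathrm{Var}_{u\sim\mathcal D}(e^{s(x,u)})\le z_+\psi$. Since $r\le1/2$, it follows that $\sigma^2\lesssim\Delta/N+\nu^2$.

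Clipping at $z_-$ cannot move $g_0$ away from $\theta$. It raises the mean by

$$
\beta(x)=\mathbb E(\theta-g_0-\Delta)_+\le\min\{\sigma,\ \sigma^2/(4\Delta)\}.
$$

By Taylor's theorem and (1), the conditional bias of the loss is at most $\beta/z_-+\sigma^2/(2z_-^2)$ in absolute value.

We next show that $\psi$ is rarely small. Let $w=1/(\psi+\xi)$ for $\xi>0$, and let $x,u\sim\mathcal D$ be independent. The kernel $e^s-1=\sum_{k\ge1}s^k/k!$ is positive semidefinite. The kernel $e^s-z_-$ is symmetric and nonnegative. Using $2w(x)w(u)\le w(x)^2+w(u)^2$, we obtain

$$
(1-z_-)(\mathbb Ew)^2\le\mathbb E\big[w(x)w(u)(e^{s(x,u)}-z_-)\big]\le\mathbb E[w^2\psi]\le\mathbb Ew.
$$

Letting $\xi\downarrow0$ gives $\mathbb E[1/\psi]\le1/(1-z_-)$.

If $\Delta\le r$, then $\sigma\lesssim\nu$ and $\psi\lesssim r$, so $\beta\lesssim\nu r/\psi$. If $\Delta>r$, then $\psi\lesssim\Delta$, so $\beta\lesssim1/N+\nu^2/\psi$. Averaging over $x$ yields

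$$
|\mathcal L-\overline{\mathcal L}|\lesssim\frac1N+\nu^2+\nu r\lesssim\frac1N+\frac{r^{3/2}}{\sqrt N}+\frac{r^2}{\sqrt M}.\qquad∎
$$

### A.5 Classification Generalization Bounds

Let $\mathcal F$ be a pointwise separable class of encoders with $\|f\|_2\le\gamma$, and put $s_f(x,x')=f(x)^\top f(x')$. With independent uniform signs $\sigma_j$, define the worst-case Rademacher complexity

$$
\mathfrak R_N=\sup_{(y_j,y_j')_{j\le N}}\mathbb E_\sigma\sup_{f\in\mathcal F}\Big|\frac1N\sum_{j=1}^N\sigma_js_f(y_j,y_j')\Big|.
$$

We treat the $n$ pairs as the whole training set. The functions $d$ and $\eta$ are fixed in advance, so (3) is solved once. Let $\hat f$ minimize $\widehat{\mathcal L}_G$ over $\mathcal F$. For finite $\mathcal C$, let $\mathcal L_{\rm sup}(f)$ be the infimum of the softmax cross-entropy over linear classifiers on $f$, for the task that contains all classes. Write $\rho_{\min}=\min_c\rho(c)$.

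**Theorem A.5.** *The learned encoder satisfies*

$$
\mathbb E\,\overline{\mathcal L}(\hat f)\le\inf_{f\in\mathcal F}\overline{\mathcal L}(f)+\frac{CR}{1-\rho_{\max}}\Big(\mathfrak R_N+\frac1{\sqrt N}+A_N(\eta)\Big).
$$

*If $\mathcal C$ is finite and $Q\ge(1-\rho_{\min})/\rho_{\min}$, the right side also bounds $\mathbb E\,\mathcal L_{\rm sup}(\hat f)$.*

*Proof.* Put $\omega=\mathfrak R_N+N^{-1/2}$. Composing with $L$-Lipschitz maps that vanish at zero multiplies an absolute Rademacher average by at most $2L$ (Ledoux and Talagrand, 1991, Theorem 4.12). Apply this to $e^s-1$, and bound one additional summand trivially. For any $N$ or $n$ fixed pairs and any $a_j\in[0,1]$, we get

$$
\mathbb E\sup_f\Big|\sum_j\sigma_ja_je^{s_f(y_j,y_j')}\Big|\le3z_+N\omega. \tag{11}
$$

Let $\widetilde{\mathcal L}(f)=\frac1n\sum_i\ell(s_f(x_i,x_i^+),\theta_f(x_i))$. Given $x_1$,

$$
K_1\big(g_1^*-\theta_f(x_1)\big)=\sum_{j\ge2}\mathbf 1\{c_j\ne c_1\}\big(e^{s_f(x_1,x_j^+)}-\theta_f(x_1)\big)
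$$

is a sum of independent centered terms. By symmetrization, (11) and $\theta_f\le z_+$, the expected supremum of its absolute value is at most $8z_+N\omega$. Together with (1) and (9), this gives

$$
\mathbb E\sup_f|\widehat{\mathcal L}^*(f)-\widetilde{\mathcal L}(f)|\le\frac{CR\,\omega}{1-\rho_{\max}}.
$$

Next, $\ell$ is $\sqrt2$-Lipschitz in $(a,t/z_-)$ by (1). For $L$-Lipschitz maps $h_i$ of vectors $F_i$, Maurer (2016) proves

$$
\mathbb E\sup_F\sum_i\sigma_ih_i(F_i)\le\sqrt2L\,\mathbb E\sup_F\sum_{i,k}\sigma_{ik}F_{ik}.
$$

We apply this with $F_i=(s_f(x_i,x_i^+),\theta_f(x_i)/z_-)$. The first coordinate contributes at most $N\mathfrak R_N+\gamma^2\le RN\omega$. The second contributes at most $3RN\omega$, by Jensen's inequality and (11). Symmetrization therefore gives $\mathbb E\sup_f(\overline{\mathcal L}-\widetilde{\mathcal L})\le CR\omega$.

These two estimates and Lemma A.4 bound $\mathbb E[\overline{\mathcal L}(\hat f)-\widehat{\mathcal L}_G(\hat f)]$. For each $f\in\mathcal F$ we also have $\mathbb E\widehat{\mathcal L}_G(\hat f)\le\mathcal L_G(f)$. Theorem 1 now proves the first claim.

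For the second claim, we use the mean classifier argument of Saunshi et al. (2019) and Wang et al. (2023). Let $\mu_c=\mathbb E_{\mathcal D_c}f$. The condition on $Q$ gives $Q\rho(c)/(1-\rho_x)\ge1$ for every $c$. By Jensen's inequality,

$$
Q\theta_f(x)\ge\sum_{c\ne c_x}e^{f(x)^\top\mu_c}.
$$

Since $\ell$ is convex in its first argument,

$$
\overline{\mathcal L}(f)\ge\mathbb E\log\Big(1+\sum_{c\ne c_x}e^{f(x)^\top(\mu_c-\mu_{c_x})}\Big)\ge\mathcal L_{\rm sup}(f).\qquad∎
$$
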